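# Long and short pivot sequences for the intersection of a line with the independent set polytope of a matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skoda proposed a pivoting algorithm for intersecting a half-line with the independent set polytope of a matroid on $n$ elements. He left its polynomiality open, and his tests suggested $O(n^2)$ iterations. We prove that it is exponential in the worst case. Started from the singletons, with ties in the greedy algorithm broken by a fixed order, it needs $2^{n/2}$ iterations on a path with doubled edges. Started from a suitable other basis, it performs $2^{\Omega(n)}$ iterations without any tie on a graphic matroid of rank 3. We then prove that a different choice of pivots achieves the quadratic bound. For every loopless matroid of rank $\rho$ and every positive rational direction, at most $n\rho$ pivots lead from the singletons to the boundary. They are found in strongly polynomial time, from an optimal circular decomposition which is computed beforehand.

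**Keywords:** Algorithm, matroid, simplex method, pivot rule, strength of a graph.

## 1 Introduction

Throughout the paper, $\mathcal M$ is a loopless matroid on a set $E$ of $n$ elements, $r$ is its rank function and $\rho=r(E)$. We identify sets with their incidence vectors. By a theorem of J. Edmonds [7], the convex hull of the independent sets is

$$P(\mathcal M)=\{x\in\mathbb R^E_+ \mid x(S)\le r(S)\text{ for all }S\subseteq E\}.$$

Given a positive rational vector $u$, we study the program

$$(PL):\qquad \lambda_{\max}=\max\{\lambda\mid \lambda u\in P(\mathcal M)\}.$$

It contains the membership problem for $P(\mathcal M)$, and the strength of a graph is obtained by solving it at most $n$ times [15].

A. Skoda [15] proposed the following geometric method. One keeps $n$ linearly independent vertices of $P(\mathcal M)$ whose convex hull meets the half-line $\mathbb R_+u$. They form a *feasible basis*, and the singletons provide a first one. A *pivot* adds a vertex lying strictly above the hyperplane of the basis, follows the half-line through the resulting simplex, and keeps the facet by which it leaves. Skoda's algorithm always adds a vertex as far as possible above the hyperplane, found by the greedy algorithm.

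Skoda obtained an average bound of $4n^5$ iterations in a probabilistic model of the run, and never observed more than $n^2$ iterations in his tests. The main question left open in [15] is whether the algorithm is polynomial. The answer is negative.

**Theorem 1.1** *Let $k\ge2$. Let $G_k$ be a path with $k$ edges, each replaced by two parallel edges $a_i,b_i$ $(0\le i<k)$, so that $n=2k$. Suppose that*
$$3^i\le u(a_i)\le 2\cdot 3^i,\qquad u(b_i)\ge 3^k,$$
*and that the greedy algorithm breaks ties by a fixed order in which $a_i$ precedes $b_i$. Then Skoda's algorithm, started from the singletons, performs at least $2^{n/2}$ iterations on $G_k$.*

The two edges of a pair play symmetric roles in the graph, so every fixed order is defeated by some weights. If we may choose the initial basis, we do not need ties.

**Theorem 1.2** *For every $k\ge 1$ there are a multigraph with four vertices and $n=18k+18$ edges, integer weights with $O(n\log n)$ bits, and a feasible basis from which Skoda's algorithm performs at least $2^k-1$ iterations. In each of the first $2^k-1$ iterations, the entering vertex and the leaving vertex are uniquely determined.*

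Our main theorem shows that the quadratic bound suggested by the tests is true for another choice of the pivots.

**Theorem 1.3** *For every loopless matroid of rank $\rho$ on $n$ elements and every positive rational $u$, there is a sequence of at most $n\rho$ pivots from the basis of singletons to a feasible basis whose convex hull contains $\lambda_{\max}u$. Given an independence oracle, it can be computed in strongly polynomial time.*

For a connected graph, the bound is $|E|(|V|-1)$. The same number of pivots suffices for the packing program which defines the strength (Theorem 4.2). Our rule first computes an optimal solution of a special form and then steers the pivots towards it. Thus Theorem 1.3 bounds the length of a simplex path, and does not improve the time needed to compute $\lambda_{\max}$.

Strongly polynomial algorithms are known for the membership problem (W.H. Cunningham [4]) and for $(PL)$. The closest earlier result is that of J. Fonlupt and A. Skoda [8], whose algorithm updates the current vertices by additions and exchanges of elements and ends after at most $n^5$ iterations. For sequences of single pivots, G. Kalai's general bound on monotone paths [11], applied to the singletons together with an optimal basis, gives $n^{O(\log n)}$. Bounds in terms of subdeterminants [3] do not give a polynomial, since every nonsingular $0/1$ matrix occurs as a basis for the free matroid. The results on the simplex method for $0/1$ polytopes [2, 14] do not apply either. Our pivots move in the polytope of decompositions of $u$, whose vertices are in general not $0/1$ vectors.

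The lower bounds are binary counters in the tradition of V. Klee and G. Minty [13]. Counters have also been used against the double oracle method for games [16]. Here the difficulty is that every independent set competes to enter the basis. Theorem 1.3 combines the circular decompositions of J. van den Heuvel and S. Thomassé [10] with the treatment of circular matrices by parametric shortest paths, due to J. Bartholdi, J. Orlin and H. Ratliff [1] and to R. Karp and J. Orlin [12].

Section 2 defines pivots precisely. Section 3 proves the lower bounds. Section 4 constructs the short sequence, and Section 5 shows how to compute the decomposition which guides it.

## 2 Feasible bases and pivots

Dividing the coefficients of a convex combination by $\lambda$ turns $(PL)$ into

$$(C):\qquad T^*=\min\Big\{\sum_X y_X \;\Big|\; \sum_X y_XX=u,\ y\ge 0\Big\},$$

where $X$ runs over the nonempty independent sets. We have

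$$T^*=\frac1{\lambda_{\max}}=\max_{S\neq\emptyset}\frac{u(S)}{r(S)}.$$

We say *basis* for the linear program and *base* for the matroid. A feasible basis is a family $J=\{X_1,\dots,X_n\}$ of linearly independent columns such that $u=\sum_j y_jX_j$ with $y\ge0$. The $y_j$ are its *weights*, and $J$ is *nondegenerate* if they are all positive. The *form* of $J$ is the linear form $h$ with $h(X_j)=1$ for all $j$. The total weight is $h(u)$, and the half-line meets the convex hull of $J$ at $\lambda=1/h(u)$.

Let $X=\sum_j d_jX_j$ be an independent set. For $\theta\ge0$ we have

$$u=\theta X+\sum_j(y_j-\theta d_j)X_j,\qquad\text{with total weight } h(u)-\theta\,(h(X)-1). \tag{1}$$

A *pivot* chooses $X$ with $h(X)>1$ and takes the largest $\theta$ for which the weights in (1) are nonnegative. It then replaces by $X$ a column $X_j$ with $d_j>0$ whose weight has become zero. This is a step of the primal simplex method on $(C)$. Skoda's algorithm chooses $X$ maximizing $h$, which is Dantzig's rule.

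As usual, $\theta$ may be zero at a degenerate basis. If $u$ lies outside a finite union of hyperplanes, all feasible bases are nondegenerate and each pivot strictly increases $\lambda$.

**Lemma 2.1** *Let $J$ and $J'=J-X'+X$ be distinct nondegenerate feasible bases, and suppose that $h(X)>1$ for the form $h$ of $J$. Then the only pivot which brings $X$ into $J$ leads to $J'$.*

**Proof:** The weights of $J'$ are given by (1) for some $\theta>0$. The weight of $X'$ is positive at $0$ and vanishes at $\theta$. The weight of every other column of $J$ is positive at both values, hence between them. ∎

## 3 Lower bounds for the algorithm based on maximization of linear forms

### 3.1 Case of a path with doubled edges

We take $G_k$ and $u$ as in Theorem 1.1. A forest has *type $i$* if it contains $a_i$ and no $a_j$ with $j<i$. A family is *triangular* if it consists of the $k$ singletons $\{b_i\}$ and of one forest $Y_i$ of each type $i$.

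**Lemma 3.1** *Every triangular family is a nondegenerate feasible basis.*

**Proof:** The rows $a_0,\dots,a_{k-1}$ determine the weights of the $Y_i$ successively:

$$y_i=u(a_i)-\sum_{j<i,\ a_i\in Y_j}y_j .$$

Since $\sum_{j<i}u(a_j)\le 3^i-1<u(a_i)$, induction gives $0<y_i\le u(a_i)$. The row $b_i$ then determines the weight of $\{b_i\}$, which is at least $u(b_i)-(3^k-1)>0$. ∎

For $0\le t<2^k$, let $N(t)\subseteq\{0,\dots,k-1\}$ be the set of positions of the ones in the binary expansion of $t$. We define the spanning tree

$$Z_t=\{a_i\mid i\notin N(t)\}\cup\{b_i\mid i\in N(t)\}.$$

It has type $i$ exactly when $t\equiv 2^i-1 \pmod{2^{i+1}}$. Let $J_0$ be the basis of singletons. For $t<2^k-1$, let $J_{t+1}$ be obtained from $J_t$ by substituting $Z_t$ for the forest of the same type. All the $J_t$ are triangular.

**Proposition 3.1** *The form of $J_t$ is given by $h_t(a_i)=2-k$ for $i\in N(t)$, and $h_t(e)=1$ for every other edge $e$.*

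**Proof:** For this form we have

$$h_t(Z_s)=k-(k-1)\,|N(t)\setminus N(s)|. \tag{2}$$

We must check that $h_t(Y_i)=1$ for the forest $Y_i$ of type $i$ in $J_t$. If $Y_i=\{a_i\}$, then $t<2^i$. Hence $i\notin N(t)$ and $h_t(Y_i)=1$.

Otherwise $Y_i=Z_s$, where $s=m2^{i+1}+2^i-1$ for some integer $m$, and $s<t\le s+2^{i+1}$. All positions below $i$ belong to $N(s)$, and $i$ does not. There are two cases.

- If $t\le s+2^i$, then $i\in N(t)$, and $s$ and $t$ have the same digits above position $i$.
- If $t>s+2^i$, then $i\notin N(t)$, and the digits of $t$ above position $i$ are those of $m+1$. Adding 1 to $m$ changes exactly one zero into a one.

In both cases $|N(t)\setminus N(s)|=1$, and (2) gives $h_t(Y_i)=1$. ∎

**Proof of Theorem 1.1:** Suppose the current basis is $J_t$. For $i\in N(t)$, the greedy algorithm takes $b_i$, since $2-k<1$. For $i\notin N(t)$, the two edges tie and it takes $a_i$. So it returns $Z_t$, and $h_t(Z_t)=k>1$. If $t<2^k-1$, Lemmas 2.1 and 3.1 show that the next basis is $J_{t+1}$. The algorithm therefore pivots at each of the $2^k$ bases $J_0,\dots,J_{2^k-1}$. ∎

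### 3.2 Case of a matroid of rank three

Let $m=2k+4$. We use the $6k+6$ symbols

$$c_0,\dots,c_m,\qquad v_j,\ w_j,\ p_j,\ q_j\quad(1\le j\le k),\qquad w_{k+1},$$

with the abbreviations $v_{k+1}=c_m$ and $\kappa_j=c_{2j-1}$ for $1\le j\le k+1$.

The graph is a path with three edges, indexed by $i\in\mathbb Z_3$. Edge $i$ is replaced by a bundle containing one edge $(\xi,i)$ for each symbol $\xi$. Thus $n=18k+18$. We write $[\xi,\eta,\zeta]_i$ for the spanning tree $\{(\xi,i),(\eta,i+1),(\zeta,i+2)\}$.

Let $F$ consist of the three singletons $\{(c_0,i)\}$ and of the following trees.

| Trees | Range |
|---|---|
| $[c_{l+1},c_l,c_l]_i$ | $0\le l<m,\ i\in\mathbb Z_3$ |
| $[w_j,v_j,\kappa_j]_i$ | $1\le j\le k+1,\ i\in\mathbb Z_3$ |
| $[w_j,\kappa_j,v_j]_i$ | $1\le j\le k,\ i\in\{0,1\}$ |
| $[p_j,v_j,v_{j+1}]_i$ and $[q_j,v_j,w_{j+1}]_i$ | $1\le j\le k,\ i\in\mathbb Z_3$ |

Then $|F|=17k+18=n-k$. These columns will stay in the basis.

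**Lemma 3.2** *Let $g\in\mathbb R^E$ take the same value $\gamma$ on the three copies of $c_0$ and have sum zero on every tree of the table. Then $g$ is constant on the three copies of each symbol. Denoting this value by the symbol itself, we have*

$$c_l=(-2)^l\gamma,\quad w_j=-v_j-\kappa_j,\quad p_j=-v_j-v_{j+1},\quad q_j=-v_j-w_{j+1}. \tag{3}$$

*Conversely, arbitrary values of $\gamma,v_1,\dots,v_k$ define such a vector $g$.*

**Proof:** The first line of the table gives the values on the copies of $c_l$ by induction. Comparing the second and third lines gives $g(v_j,i+1)=g(v_j,i+2)$ for $i=0,1$, so the three copies of $v_j$ have the same value. The second and fourth lines give the rest of (3). The converse is immediate. ∎

Taking $\gamma=0$, we see that $F^\perp$ has dimension $k$. Hence $F$ is linearly independent.

Let $P_j=[p_j,p_j,p_j]_0$ and $Q_j=[q_j,q_j,q_j]_0$. For $\varepsilon\in\{1,-1\}^k$, let $J(\varepsilon)$ consist of $F$, of the $P_j$ with $\varepsilon_j=1$, and of the $Q_j$ with $\varepsilon_j=-1$. We set

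$$u=W\sum_{X\in F}X+\sum_{j=1}^k2^{j-1}(P_j+Q_j).$$

This vector is positive for $W>0$, since every edge lies in a member of $F$.

**Lemma 3.3** *For a suitable integer $W$ with $O(n\log n)$ bits, every $J(\varepsilon)$ is a nondegenerate feasible basis.*

**Proof:** Let $g_j\in F^\perp$ be defined by $\gamma=0$, $v_j=-1/3$ and $v_l=0$ for $l\ne j$. By (3), $g_j(P_j)=g_j(Q_j)=1$. If $j>1$, we also have $g_j(P_{j-1})=1$ and $g_j(Q_{j-1})=-1$. On the other $P_l$ and $Q_l$, the form $g_j$ vanishes.

So the matrix of $g_1,\dots,g_k$ on $J(\varepsilon)\setminus F$ is triangular with unit diagonal, and $J(\varepsilon)$ is a basis. As $g_j(u)=2^j$, the weights $t_j$ of its columns outside $F$ satisfy

$$t_1=2,\qquad t_j=2^j-\varepsilon_{j-1}t_{j-1}.$$

By induction, $2\le t_j\le2^{j+1}-2$. The weight of a column of $F$ is $W$ plus a number which does not depend on $W$. By Cramer's rule, this number has absolute value at most $2^{O(n\log n)}$. ∎

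Let $h$ be the form of $J(\varepsilon)$, and put $g(e)=(3h(e)-1)/2$. Then $g$ satisfies Lemma 3.2 with $\gamma=1$, and has sum zero on every spanning tree in $J(\varepsilon)$. Hence $p_j=0$ if $\varepsilon_j=1$, and $q_j=0$ if $\varepsilon_j=-1$. Let $z_j$ be the value of the other one of these two symbols.

**Proposition 3.2**

- (i) *No $z_j$ is zero. We have $\operatorname{sign}z_k=\varepsilon_k$, and $\operatorname{sign}z_{j-1}=-\varepsilon_{j-1}\operatorname{sign}z_j$ for $2\le j\le k$.*
- (ii) *If $j$ is the least index with $z_j>0$, then $z_j$ is strictly larger than the value of every other symbol.*

**Proof:** Put $D_j=v_j-w_j$. By (3),

$$\kappa_j=-\tfrac12 4^j,\qquad v_j=\tfrac12(D_j-\kappa_j),\qquad w_j=\tfrac12(-D_j-\kappa_j),\qquad D_{k+1}=30\cdot4^k .$$

Put also $\beta_j=-\kappa_j-\kappa_{j+1}=\frac52\,4^j$. We have $q_j-p_j=D_{j+1}$. Moreover $v_j=-v_{j+1}$ if $\varepsilon_j=1$, and $v_j=-w_{j+1}$ if $\varepsilon_j=-1$. In both cases we obtain

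$$z_j=\varepsilon_jD_{j+1},\qquad D_j=-z_j-\beta_j. \tag{4}$$

Since $\beta_1+\dots+\beta_k<4\cdot4^k$, all the $|D_j|$ and $|z_j|$ lie strictly between $26\cdot4^k$ and $34\cdot4^k$. In particular $|z_j|>\beta_j$, and (4) gives (i).

We also get $|v_j|,|w_j|\le18\cdot4^k$, while $|c_l|\le16\cdot4^k$. So in (ii) we only have to compare the positive $z_l$. By (4), $|z_{l-1}|$ equals $|z_l|+\beta_l$ if $z_l>0$, and $|z_l|-\beta_l$ if $z_l<0$. Therefore, if $j<l$ and $z_l>0$,

$$|z_j|\ge z_l+\beta_l-\sum_{j<i<l}\beta_i>z_l .$$

This proves (ii). ∎

**Proof of Theorem 1.2:** Associate with $J(\varepsilon)$ the integer $\nu=\sum_{j:\,z_j>0}2^{j-1}$. Suppose that $\nu>0$, and let $j$ be the least index with $z_j>0$. By Proposition 3.2 (ii), each bundle has a unique edge maximizing $h$, and its value exceeds $1/3$. So the unique maximizer of $h$ on $P(\mathcal M)$ is the one of $P_j,Q_j$ which is not in the basis, and its value exceeds 1.

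By Lemmas 2.1 and 3.3, the pivot changes the sign of $\varepsilon_j$. By Proposition 3.2 (i), this changes the signs of $z_1,\dots,z_j$ and of no other $z_l$. Thus $\nu$ decreases by exactly 1. For $\varepsilon=(-1,\dots,-1,1)$, all the $z_j$ are positive and $\nu=2^k-1$. We start from this basis. ∎

### 3.3 Probabilistic approach and variants of the algorithm

The model of [15] assumes that, independently at each iteration, the half-line passes far from the boundary of the current facet with probability at least $1/4$. This assumption is not derived from a distribution on the inputs. Theorem 1.1 shows that randomness of the weights does not by itself justify it. Take $u(a_i)=3^i$ and $u(b_i)=3^k$, and multiply each weight by a random factor in $[1,2]$. With the fixed order of that theorem, every outcome needs at least $2^{n/2}$ iterations.

Keeping the old vertices does not help in that example. For $s<t$ we have $N(t)\not\subseteq N(s)$, so $h_t(Z_s)\le1$ by (2). Hence $J_t$ is optimal for $(C)$ restricted to the singletons and to $Z_0,\dots,Z_{t-1}$. By nondegeneracy, $h_t$ is the unique optimal dual solution. Column generation with complete reoptimization therefore generates the same trees.

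Skoda also suggested trying his algorithm on matching polytopes. Both of our polytopes are matching polytopes of disjoint unions of stars, so the two examples apply there as well.

## 4 An algorithm with at most $n\rho$ pivots

### 4.1 Circular schedules

A *schedule* with period $T>0$ and lengths $\ell\in[0,T]^E$ assigns to each element $e$ an interval $[s_e,s_e+\ell_e)$ of the circle $\mathbb R/T\mathbb Z$. We require that, for every point $t$, the set $X_t$ of elements whose interval contains $t$ is independent.

**Theorem 4.1** (van den Heuvel and Thomassé [10]) *For rational $\ell\ge0$ and $T>0$, a schedule exists if and only if*

$$\ell(A)\le T\,r(A)\quad\text{for all }A\subseteq E. \tag{5}$$

In particular there is a schedule with lengths $u$ and period $T^*$. Its sets $X_t$, weighted by their durations, form an optimal solution of $(C)$.

Suppose that a nonempty set $S$ satisfies $\ell(S)=T\,r(S)$. The function $|X_t\cap S|$ is at most $r(S)$ and has mean $r(S)$. So $X_t\cap S$ is a base of $S$ for every $t$, and it changes only when an element of $S$ starts. Going round the circle, we thus meet at most $|S|$ bases of $S$, and those containing a given element are cyclically consecutive.

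### 4.2 Pivots on a circular family

**Proposition 4.1** *Let $B_1,\dots,B_m$ be subsets of $S$, all of cardinality $d\ge1$, such that the sets containing any given element are cyclically consecutive. Consider the program*

$$\max\Big\{T=\sum_{j}y_j\;\Big|\;\sum_jy_jB_j+z=u|_S,\ y\ge0,\ z\ge0\Big\}. \tag{6}$$

*There is a sequence of at most $md$ simplex pivots from the basis of the variables $z_e$ to an optimal basis. It can be computed in strongly polynomial time.*

**Proof:** After a cyclic renumbering, either $B_m\ne B_1$ or all the sets are equal. Put $\pi_0=0$ and $\pi_j=y_1+\dots+y_j$ for $1\le j<m$. Then $\pi_1,\dots,\pi_{m-1},T$ are coordinates on the solution space of the equations of (6).

We associate with each variable an arc $a=(i,j)$ on the nodes $0,\dots,m-1$, in such a way that the variable equals

$$c_a+w_aT+\pi_i-\pi_j .$$

- For $y_j$ with $j<m$, the arc is $(j,j-1)$, with $c_a=w_a=0$.
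- For $y_m$, the arc is $(0,m-1)$, with $c_a=0$ and $w_a=1$.
- For $z_e$, where $e$ lies in $B_{i+1},\dots,B_j$ (indices modulo $m$), the arc is $(i,j)$. It is a loop if $e$ lies in all the sets or in none. We have $c_a=u_e$, with $w_a=-1$ if $e\in B_m$ and $w_a=0$ otherwise.

One arc has $w_a=1$, and $d$ arcs have $w_a=-1$. By our numbering, one of these $d$ arcs is a loop or enters node 0.

Let $A$ be a spanning arborescence rooted at 0. Setting its variables to zero defines a line parametrized by $T$. On this line, the slope $\sigma_j$ of $\pi_j$ is the sum of the $w_a$ along the path of $A$ from 0 to $j$. So it is an integer, and

$$1-d\le\sigma_j\le1. \tag{7}$$

The variable of an arc $a=(i,j)$ has slope $w_a+\sigma_i-\sigma_j$.

We maintain the following property: *the nonbasic variables are those of an arborescence $A$ and of one further arc $b$, whose slope on the line of $A$ is positive.* Initially the nonbasic variables are the $y_j$. We take for $A$ the path $0,m-1,\dots,1$ (no arc if $m=1$), and for $b$ the arc of $y_1$, whose slope is 1.

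Let $b$ enter the basis. Increasing its variable moves the solution along the line of $A$ in the direction of increasing $T$, so this is an admissible pivot. As $dT\le u(S)$ on the feasible set, the ratio test selects a leaving arc $a=(i,j)$. Its slope is a negative integer $-\mu$. The nonbasic variables are now those of $A+a$.

Suppose that $i$ is not in the subtree of $A$ rooted at $j$. Let $b'$ be the arc of $A$ entering $j$. Then $A'=A-b'+a$ is an arborescence. In passing from $A$ to $A'$, the slopes $\sigma$ decrease by $\mu$ on that subtree and are unchanged elsewhere. So $b'$ has slope $\mu>0$ on the line of $A'$, and the property is restored. By (7), this case occurs at most $(m-1)d$ times.

Suppose now that $i$ is in the subtree rooted at $j$. Then $a$ closes a directed cycle with arcs of $A$. In the sum of the variables of this cycle, the $\pi_l$ cancel. The sum is therefore $\mu(T_0-T)$, where $T_0$ is the current value of $T$. All these variables are nonbasic, so the basis is optimal.

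The number of pivots is at most $(m-1)d+1\le md$, and each takes strongly polynomial time. ∎

### 4.3 Description of the algorithm and number of pivots

**Algorithm**

**Step 1:** Compute $T^*$, a nonempty set $S$ with $u(S)=T^*r(S)$, and a schedule with lengths $u$ and period $T^*$. Let $d=r(S)$, and let $B_1,\dots,B_m$ be the successive bases $X_t\cap S$. Start from the basis of singletons.

**Step 2:** If $d\ge2$, perform the pivots of Proposition 4.1, where $z_e$ stands for the weight of $\{e\}$.

**Step 3:** Insert the elements of $E\setminus S$ one at a time, as described in the proof of Proposition 4.3.

**Proposition 4.2** *Step 2 consists of at most $nd$ pivots of $(C)$. After it, the basic columns of positive weight are the singletons of $E\setminus S$ and some bases of $S$ whose weights add up to $T^*$.*

**Proof:** If $d=1$, the singletons of $S$ are bases of $S$, and their total weight is $u(S)=T^*$.

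Let $d\ge2$. A basis of (6), together with the singletons of $E\setminus S$, is a basis of $(C)$. On the solution space of the equations of (6), the objective of $(C)$ equals

$$T+z(S)+u(E\setminus S)=u(E)-(d-1)T.$$

It decreases as $T$ increases. By (1), every entering column $X$ thus satisfies $h(X)>1$. There are at most $md\le nd$ pivots.

The schedule gives a solution of (6) of value $T^*$, and every solution satisfies $dT+z(S)=dT^*$. So we end with $T=T^*$ and $z=0$. ∎

**Proposition 4.3** *After Step 2, at most $n(\rho-d)$ further pivots lead to a feasible basis of total weight $T^*$.*

**Proof:** In the schedule of Step 1, every $X_t\cap S$ is a base of $S$. So the intervals of the elements of $E\setminus S$ form a schedule of the contraction $\mathcal M/S$. Each of its sets remains independent in $\mathcal M$ when any base of $S$ is added to it.

We maintain a set $I\supseteq S$ of inserted elements, a schedule of $\mathcal M/S$ with lengths $u$ and period $T^*$, and a partition of the circle into intervals of positive length, called *cells*. They satisfy the following conditions.

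- (a) Each cell carries its own basic column, whose weight is the length of the cell. This column consists of a base of $S$ and of the elements of $I\setminus S$ whose interval covers the cell.
- (b) The endpoints of the intervals of $I\setminus S$ are endpoints of cells.
- (c) The other basic columns are the singletons $\{e\}$ with $e\notin I$, of weight $u_e$, and columns of weight zero.

Initially $I=S$, and we lay the bases given by Proposition 4.2 end to end round the circle.

Suppose that $I\ne E$. Rotate the intervals of $E\setminus I$ together, by the least amount (possibly zero) for which one of their endpoints is an endpoint of a cell. By (b), the cyclic order of the endpoints of the schedule does not change before that moment. At that moment some sets $X_t$ may disappear, but no new one appears. So we still have a schedule of $\mathcal M/S$.

Let $e\notin I$ have such an endpoint. We traverse its interval from this endpoint, forwards or backwards, cell by cell. Since $u_e\le T^*$, no cell is met twice. Let $X$ be the column of the current cell and $y$ its weight. Let $z>0$ be the current weight of $\{e\}$, which is the length still to be traversed. The set $X+e$ is independent, because the interval of $e$ overlaps the cell. As $X$ and $\{e\}$ are basic, $h(X+e)=2$. We pivot on $X+e$, which lowers the weights of $X$ and $\{e\}$ by $\min(y,z)$.

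- If $y<z$, then $X$ leaves the basis. The cell now carries $X+e$, and we go on to the next cell.
- If $y\ge z$, we let $\{e\}$ leave the basis. The part of the cell covered by $e$ becomes a cell carrying $X+e$. The rest, if it has positive length, is a cell carrying $X$. We add $e$ to $I$, and (a), (b), (c) hold again.

When $I=E$, the total weight is the length $T^*$ of the circle.

It remains to count the pivots. Cells are only subdivided, and an inserted interval never moves. So the number of pivots spent on $e$ is at most the number of final cells whose column contains $e$. There are at most $n$ final cells, since they carry distinct basic columns. Each of these columns has at most $\rho-d$ elements outside $S$. The total is at most $n(\rho-d)$. ∎

**Proof of Theorem 1.3:** The algorithm makes at most $nd+n(\rho-d)=n\rho$ pivots, and Steps 2 and 3 take strongly polynomial time. In Step 1, $T^*$ and $S$ are found in strongly polynomial time by [8], and the schedule by Proposition 5.3 below. ∎

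### 4.4 Strength of a matroid

By Edmonds' base packing theorem [6], the strength of $\mathcal M$ satisfies

$$\min_{A:\ r(E\setminus A)<\rho}\frac{u(A)}{\rho-r(E\setminus A)}=\max\Big\{\sum_By_B\;\Big|\;\sum_By_BB+z=u,\ y\ge0,\ z\ge 0\Big\}, \tag{8}$$

where $B$ runs over the bases of $\mathcal M$.

**Theorem 4.2** *In the packing program (8), a sequence of at most $n\rho$ simplex pivots leads from the basis of slack variables to an optimal solution.*

**Proof:** Let $y$ be a rational optimal solution, of value $T$, and let $\ell=\sum_By_BB$. Then (5) holds and $\ell(E)=T\rho$. By Section 4.1, a schedule for $\ell$ and $T$ gives an optimal packing by at most $n$ bases which satisfy the hypothesis of Proposition 4.1. We apply that proposition with $S=E$ and $d=\rho$. ∎

## 5 Computation of a schedule

The proof of Theorem 4.1 in [10] uses an infinite sequence of moves. For the last assertion of Theorem 1.3 we need a polynomial version. The idea of pushing intervals round the circle comes from [10], and the use of shortest exchange paths from Edmonds [5].

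### 5.1 An auxiliary digraph

Here $T$, the $\ell_e$ and the $s_e$ are integers, and we call the elements of $\mathbb Z_T$ *slots*. Let $c_e=s_e+\ell_e$ be the first slot after the interval of $e$. We write $\operatorname{cl}$ for the closure in $\mathcal M$.

An element $e$ is *free* if $e\notin\operatorname{cl}(X_{c_e})$. If $e$ is not free, let $C_e$ be the unique minimal subset of $X_{c_e}$ which spans $e$. The auxiliary digraph has an arc $(e,g)$ whenever $g\in C_e$ and $s_g=c_e$.

Let $U$ be the set of elements from which no free element can be reached. It is the largest set with no free element and no outgoing arc. If $\ell_e=T$, then $C_e=\{e\}$, so $e\in U$.

**Lemma 5.1** *If $f\notin U$, we can construct a schedule in which $\ell_f$ is increased by 1 and the other lengths are unchanged.*

**Proof:** Let $f=e_0,e_1,\dots,e_k$ be a shortest path to a free element. Extend the interval of $f$ by one slot at its end, and shift the intervals of $e_1,\dots,e_k$ forward by one slot. A set $X_t$ gains the $e_i$ with $c_{e_i}=t$, and loses their successors $e_{i+1}$.

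If $i<j<k$ and $c_{e_i}=c_{e_j}=t$, then $e_{j+1}\notin C_{e_i}$, since the path is shortest. Perform the exchanges in $X_t$ in decreasing order of $i$. When $e_i$ replaces $e_{i+1}$, the set $C_{e_i}$ is still present. So independence and closure are preserved. Finally, the free element $e_k$ can be added in its slot. ∎

**Proposition 5.1** *Shift the intervals of $U$ forward by one slot, and mark the new objects with primes.*

- (i) *The result is a schedule.*
- (ii) *$U'\subseteq U$.*
- (iii) *$C'_e=C_e$ for every $e\in U'$.*

**Proof:** Let $I_t$ and $O_t$ be the sets of elements of $U$ of positive length with $s_e=t$ and with $c_e=t$, respectively. Put

$$R_t=\{g\in X_t\setminus U\mid s_g=t\},\qquad Y_t=X_t\setminus R_t,\qquad Y'_t=(Y_t\setminus I_t)\cup O_t .$$

The last union is disjoint, and $X'_t=R_t\cup Y'_t$.

(i) We have $Y'_t\subseteq X_{t-1}$, so $Y'_t$ is independent. No arc leaves $U$, so $C_e\subseteq Y_t$ for $e\in O_t$. Thus $Y_t$ spans $Y'_t$, and $|O_t|\le|I_t|$. The two sides have the same sum over $t$, so equality holds for every $t$. Hence $\operatorname{cl}(Y'_t)=\operatorname{cl}(Y_t)$, and $X'_t$ is independent.

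(ii) Let $e\in U'$ and $t=c'_e$. No arc of the new digraph leaves $U'$, so

$$C'_e\subseteq Y'_t\cup(R_t\cap U'). \tag{9}$$

If $e\notin U$, then $t=c_e$, and (9) shows that $e$ is spanned by $Y_t\cup(R_t\cap U')$. So $e$ was not free, and its old arcs end in $I_t\cup U'$. Therefore, in the old digraph, $U\cup U'$ has no free element and no outgoing arc. This gives $U'\subseteq U$.

(iii) For $e\in U'$ we now have $t=c_e+1$ and $R_t\cap U'=\emptyset$. By (9), $C'_e\subseteq Y'_t\subseteq X_{c_e}$. The uniqueness of $C_e$ gives $C'_e=C_e$. ∎

**Proposition 5.2** *Suppose that (5) still holds when $\ell_f$ is increased by 1. Then a schedule with the increased length can be found with a number of operations and oracle calls polynomial in $n$.*

**Proof:** By Lemma 5.1, it suffices to make $U$ strictly smaller whenever $f\in U$.

We claim that some $e\in U$ has $C_e\not\subseteq U$. Otherwise $X_t\cap U$ spans $X_{t-1}\cap U$ for every $t$, so all these sets have the same closure. This closure contains each $e\in U$, since $C_e\subseteq X_{c_e}\cap U$. Then $\ell(U)=T\,r(U)$, which contradicts the hypothesis because $f\in U$.

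Let $\delta\ge1$ be the least integer such that $g\notin X_{c_e+\delta}$ for some $e\in U$ and some $g\in C_e\setminus U$. It exists because $\ell_g<T$ for $g\notin U$, and it can be read off the endpoints.

After fewer than $\delta$ unit shifts of $U$, each $C_e$ with $e\in U$ is still contained in the slot following $e$, and no element of $C_e\setminus U$ starts in that slot. So $U$ still has no free element and no outgoing arc. By Proposition 5.1 (ii), it is still the largest such set.

Proposition 5.1 therefore applies to each of the first $\delta$ unit shifts, and we may perform them in one operation. After the last one, some $C_e$ is no longer contained in the slot following $e$. By Proposition 5.1 (ii) and (iii), $U$ has become strictly smaller. ∎

### 5.2 Scaling

We use the following theorem of A. Frank and É. Tardos [9]. Given $x\in\mathbb Q^p$ and a positive integer $N$, one can compute an integer vector $\bar x$ with $\|\bar x\|_\infty\le2^{4p^3}N^{p(p+2)}$ such that $b\cdot x$ and $b\cdot\bar x$ have the same sign for every integer vector $b$ with $\|b\|_1<N$. The computation is strongly polynomial when $N$ is polynomial in $p$.

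**Proposition 5.3** *A schedule with lengths $u$ and period $T^*$ can be computed in strongly polynomial time.*

**Proof:** Apply this theorem to $(u,T^*)$ with $N=4n+1$. We obtain positive integers $(\bar u,\bar T)$ with $O(n^3)$ bits which satisfy (5).

For every $j\ge0$, the lengths $\lfloor\bar u/2^j\rfloor$ and the period $\lceil\bar T/2^j\rceil$ also satisfy (5). When $2^j>\bar T$, all lengths are zero and a schedule is trivial. To pass from $j+1$ to $j$, we double every slot, and delete one slot if the period is too long. Each length is then at most its target and falls short of it by at most 2. We reach the targets by at most $2n$ applications of Proposition 5.2. At $j=0$ we have a schedule for $(\bar u,\bar T)$.

Its endpoints divide the circle into $m\le2n$ intervals, with independent sets $B_1,\dots,B_m$. It remains to find $y\ge0$ with $\sum_jy_jB_j=u$ and $\sum_jy_j=T^*$. In the coordinates $\pi_j$ of Section 4.2, this is a system of difference constraints on $m$ nodes. Its right-hand sides are among $0$, $T^*$, $\pm u_e$ and $\pm(u_e-T^*)$.

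Such a system is solvable if and only if no simple cycle has negative length. Each cycle length has the form $b\cdot(u,T^*)$, with $b$ integral and $\|b\|_1\le4n$. The system is solvable for $(\bar u,\bar T)$, hence also for $(u,T^*)$, and the Bellman–Ford algorithm solves it. Giving the sets $B_j$ the durations $y_j$, in the same cyclic order, yields the schedule. ∎

## 6 Conclusion

Choosing the farthest vertex can force exponentially many iterations, even on a path with parallel edges. Nevertheless, for every matroid, $n\rho$ suitable pivots lead from the singletons to the boundary.

Three questions remain open. Theorem 1.1 uses a fixed order for ties and Theorem 1.2 uses a special initial basis, so we have not excluded that an adaptive treatment of ties makes Skoda's algorithm polynomial from the singletons. We do not know whether a quadratic number of pivots can be achieved without first computing an optimal solution. Finally, our upper bound depends on circular $0/1$ matrices, and it would be interesting to extend it to arbitrary initial bases or to polymatroids.
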